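# Worst-Case Accumulated Error of Error Diffusion: An Exact Formula in the Plane and Boundedness Criteria in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local controller receives setpoints from a convex prediction of its compact, time-varying feasible set and implements them by error diffusion. Bernstein, Bouman and Le Boudec stated a sufficient condition for the accumulated error to stay bounded. We replace it by exact criteria. In the plane, with perfect prediction and exact rounding, we give a formula for the worst-case error of an arbitrary collection of compact sets. In any dimension, suppose that the convex hulls are polytopes with finitely many edge directions. Then the error under perfect prediction is bounded if and only if the translated Voronoi cells lie within a uniform distance of the normal cones. The assumption on the hulls is itself necessary if the rounding is subject to disturbances, however small, or if the extreme points are uniformly isolated. These last two statements also hold under persistent prediction, provided that the sets lie in a common ball, which is then necessary. We show that the earlier condition is not sufficient as stated, and we prove its authors' conjecture on bounded Voronoi cells.

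**Index Terms:** error diffusion, convex dynamics, set invariance, real-time control.

## I. Introduction

In the two-level control framework of Bernstein, Bouman and Le Boudec [1], a local controller can implement only the setpoints in a feasible set $S_n\subset\mathbb R^d$. This set changes with time and need not be convex. A central controller sees a convex prediction of it and requests a setpoint $x_n$. The local controller answers with a point $y_n\in S_n$ closest to $x_n+e_n$, where $e_n=\sum_{k<n}(x_k-y_k)$ is the accumulated error. This is the greedy, or error diffusion, algorithm. In a power grid a setpoint is a pair of active and reactive powers, so $d=2$.

The main boundedness result of [1], its Theorem 2, asserts that $e_n$ stays bounded under three hypotheses:

1. the convex hulls of the feasible sets are polytopes of uniformly bounded size;
2. they have finitely many face normals in total;
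3. the bounded Voronoi cells are uniformly bounded.

The third hypothesis turns out to be too weak.

**Example 1.** For $0<\tau\le1$ let $Z_\tau=\{(0,0),(0,\pm1),(\tau,\pm1)\}$. The hulls are axis-parallel rectangles in a fixed box. All five points lie on the boundary, so no Voronoi cell is bounded. Thus the collection of all $Z_\tau$ meets the three hypotheses. Now fix $\tau$ and request $(\tau,0)$ at every step. The origin is implemented, and $e_n=(n\tau,0)$, for as long as $n\tau<1/(2\tau)$. The error therefore has no bound that is uniform over the collection.

This paper asks which collections have bounded error, and how large that error is.

### A. Related Work

Adler et al. [2] constructed bounded convex invariant sets when the feasible set is the vertex set of a polytope. Tresser [3] treated families of such sets with bounded size and finitely many normals. Nowicki and Tresser [4] studied minimal invariant sets. General feasible sets were introduced in [1] and studied further in [5]. The proof in [1] applies the results of [2], [3], which concern vertices, to all feasible points on the boundary of the hull. Example 1 shows that this step fails.

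A parallel line of work begins with the perceptron cycling theorem of Block and Levin [6], which Amaldi and Hauser [7] made quantitative. Czerwiński et al. [8] bound greedy vector balancing, which concerns two-point sets, for finitely many directions. Harks [9] constructs invariant polytopes for approximate greedy selection from a fixed finite set. For balancing unit vectors, finitely many directions are also necessary; see Bárány [10] and [8].

We borrow several ideas from these papers. Convex invariant sets with normals compatible with the feasible sets go back to [2], and versions with cut faces appear in [8], [9]. The parameter $\delta$ and the chain of subspaces in Lemma 2 follow [8], and that lemma is a variant of the cycling theorems. Our count of extreme points is in the spirit of [10]. The change of variable for persistent prediction is that of [1], [2], [4].

### B. Our Contribution

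- In the plane, with perfect prediction and exact rounding, we determine the worst-case error of every collection of compact sets (Theorem 1). The hulls may be curved and may have infinitely many edges.
- In any dimension, for polytopal hulls with finitely many edge directions, we find the necessary and sufficient condition that replaces hypothesis 3. Under perfect prediction no size bound is needed. The assumption on the hulls is necessary under disturbances or uniform isolation of extreme points (Theorem 2).
- Under the same provisos we characterize boundedness for persistent prediction (Theorem 3).
- We prove the conjecture of [1, Section VI] (Proposition 1). We also show that the planar reduction to pairs of sets has no analogue in $\mathbb R^3$ (Proposition 2).

The cases that remain open are listed in Section VI.

## II. Notation

The norm is Euclidean and $B$ is the closed unit ball. The *radius* of a set is the supremum of the norms of its points. For compact $X$, we write $X^u$ for the set of maximizers of $\langle\cdot,u\rangle$ on $X$, so $X^0=X$.

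Let $S$ be nonempty and compact. Its convex hull is $P_S$, and $\mathrm{Vor}_S$ is a closest-point map onto $S$, with ties broken in any fixed way. For $c\in S$, let $V_S(c)$ be the Voronoi cell of $c$, and put

$$W_S(c)=V_S(c)-c=\{w:\langle w,s-c\rangle\le\tfrac12\|s-c\|^2\ \text{ for all }s\in S\}.$$

Let $T_S(c)$ be the convex cone generated by $S-c$, and let

$$N_S(c)=\{u:\langle u,s-c\rangle\le0\ \text{ for all }s\in S\}$$

be the normal cone. Thus $u\in N_S(c)$ if and only if $c\in S^u$. The set $W_S(c)$ is convex and contains $N_S(c)$, with equality when $S$ is convex. The defining inequalities give the following fact.

**(U)** If $w\in W_S(c)$ and $0\le\lambda<1$, then $c$ is the only point of $S$ closest to $c+\lambda w$.

## III. Problem Definition

Throughout, $\mathbb S$ is a nonempty collection of nonempty compact subsets of $\mathbb R^d$, and $\epsilon\ge0$. We consider

$$e_0=0,\qquad y_n=\mathrm{Vor}_{S_n}(e_n+x_n+\xi_n),\qquad e_{n+1}=e_n+x_n-y_n,$$

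where $S_n\in\mathbb S$ and $\|\xi_n\|\le\epsilon$. The disturbance $\xi_n$ models inexact rounding. The model of [1] is the case $\epsilon=0$.

Under *perfect prediction*, $x_n\in P_{S_n}$. Under *persistent prediction*, $x_0\in P_{S_0}$ and $x_{n+1}\in P_{S_n}$. Let $R_\epsilon(\mathbb S)$ and $R'_\epsilon(\mathbb S)$ be the suprema of $\|e_n\|$ over all trajectories in these two cases, and write $R=R_0$.

**Definition 1.** A closed set $Q$ is *$\epsilon$-invariant* if $e+x-y\in Q$ for all $e\in Q$, $S\in\mathbb S$, $x\in P_S$, $\|\xi\|\le\epsilon$, and every $y\in S$ closest to $e+x+\xi$. It is *weakly $\epsilon$-invariant* if this holds for at least one closest $y$. We omit $\epsilon$ when it is zero. The *minimal (convex) invariant set* is the intersection of all (convex) invariant sets that contain the origin.

**Observation 1.** Let $Q_\epsilon$ be the closure of the set of errors that occur under perfect prediction. It has radius $R_\epsilon$ and lies in every $\epsilon$-invariant set containing the origin. It is weakly $\epsilon$-invariant, because $S$ is compact and a limit of closest points is a closest point to the limit.

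Our lower bounds use only weak invariance, and our upper bounds produce invariant sets. The results therefore hold for every tie-breaking rule.

## IV. Main Results

All proofs are given in Section VII.

### A. Perfect Prediction

**1) The plane.** Let $d=2$. For a unit vector $u$, let $u^\perp$ be its rotation by a right angle. A *gap* of $S$ in direction $u$ is a connected component of $P_S^u\setminus S$; it is an open segment. Define

$$\mu=\sup\{\operatorname{dist}(x,S):S\in\mathbb S,\ x\in P_S\},$$

$$g(u)=\tfrac12\sup\{\text{length of a gap of }S\text{ in direction }u:\ S\in\mathbb S\},$$

$$H(u)=\sup\{\langle w,u\rangle:\ S\in\mathbb S,\ c\in S\setminus S^u,\ w\in W_S(c),\ |\langle w,u^\perp\rangle|\le g(u)\}.$$

An empty supremum is zero. Thus $H(u)$ measures how far the strip of half-width $g(u)$ along $u$ meets translated cells of points that are not extreme in direction $u$.

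**Theorem 1 (Exact Error in the Plane).** *For every collection $\mathbb S$ of nonempty compact subsets of $\mathbb R^2$,*

$$R(\mathbb S)=\max\Big\{\mu,\ \sup_{u:\,g(u)>0}\sqrt{g(u)^2+H(u)^2}\Big\}.\tag{1}$$

*This number, finite or not, is also the radius of the minimal invariant set and of the minimal convex invariant set.*

**Corollary 1.** *In the plane, $R(\mathbb S)=\sup_{S,S'\in\mathbb S}R(\{S,S'\})$.*

**2) Arbitrary dimension.** We use two conditions.

**(A)** Every $P_S$ is a polytope, and the set $\mathcal E$ of unit vectors parallel to edges of these polytopes is finite.

**(B)** $\eta:=\sup\{\operatorname{dist}(w,N_S(c)):S\in\mathbb S,\ c\in S,\ w\in W_S(c)\}<\infty$.

For full-dimensional polytopes, (A) is equivalent to having finitely many facet normals. At interior points of $P_S$ the normal cone is $\{0\}$, and there (B) is hypothesis 3 of [1]. The difference is that (B) also constrains the unbounded cells.

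For a finite set $\mathcal E$ of unit vectors, let $\delta$ be the least distance from a vector $t\in\mathcal E$ to a subspace that is spanned by a subset of $\mathcal E$ and does not contain $t$. Take $\delta=1$ if $\mathcal E$ is empty. Put

$$\kappa=5\,(1+\delta^{-2})^{(d-1)/2}.$$

Finally, let

$$\sigma=\inf\{\|s-c\|:S\in\mathbb S,\ c\text{ an extreme point of }P_S,\ s\in S\setminus\{c\}\}.$$

For example, $\sigma>0$ when all feasible sets lie in one lattice.

**Theorem 2 (Boundedness Criterion).**

*(i) If (A) holds, then*

$$\eta\le R_\epsilon(\mathbb S)\le\kappa(\eta+\epsilon).$$

*The same bounds hold for the radius of the minimal convex $\epsilon$-invariant set.*

*(ii) If $\epsilon>0$ or $\sigma>0$, then $R_\epsilon(\mathbb S)<\infty$ if and only if (A) and (B) both hold.*

The lower bounds rest on the next statement. Its last sentence is the conjecture of [1, Section VI].

**Proposition 1.** *Let $Q$ be weakly invariant for $\{S\}$ and let $e\in Q$. Let $e^\circ$ be the projection of $e$ onto the orthogonal complement of $\operatorname{span}(S-S)$. Then*

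$$e^\circ+\big(W_S(c)\cap T_S(c)\big)\subseteq Q\qquad\text{for every }c\in S.$$

*In particular, $Q$ contains $V_S(c)-c$ whenever $V_S(c)$ is bounded.*

### B. Persistent Prediction

Here the size and position of the sets matter. We add a third condition.

**(C)** $\Delta:=\operatorname{diam}\bigcup_{S\in\mathbb S}S<\infty$.

**Theorem 3.**

*(i) If (A) holds, then $R'_\epsilon(\mathbb S)<\infty$ if and only if (B) and (C) hold. In that case*

$$\eta\le R'_\epsilon(\mathbb S)\le\kappa(\eta+\epsilon+\Delta)+\Delta.$$

*(ii) If $\epsilon>0$ or $\sigma>0$, then $R'_\epsilon(\mathbb S)<\infty$ if and only if (A), (B) and (C) all hold.*

## V. Application Examples

All examples concern perfect prediction.

### A. Discrete Resources of Unbounded Size

**Corollary 2.** *Let $\mathcal E$ be a finite set of unit vectors and let $\ell>0$. Suppose that every cone $T_S(c)$ is generated by vectors $s-c$, with $s\in S$, that have length at most $\ell$ and direction in $\mathcal E$. Then $R_\epsilon(\mathbb S)\le\kappa(\ell/2+\epsilon)$.*

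This covers the vertex sets of [2], [3]. It also covers two families whose sizes are unbounded.

*Fleets of devices.* Fix nonzero vectors $p_1,\dots,p_m$. Consider all sets $\{\sum_ik_ip_i:k_i\in\mathbb Z,\ a_i\le k_i\le b_i\}$ with integers $a_i\le b_i$. Each tangent cone is generated by feasible moves $\pm p_i$. The error bound is thus independent of the number of devices of each type.

*Integer programs.* Fix an integer matrix $A$, and consider all nonempty bounded sets $\{y\in\mathbb Z^d:Ay\le b\}$. We use Graver's test sets [11]. By Gordan's lemma there is a finite $\mathcal G\subset\mathbb Z^d$ such that every $v\in\mathbb Z^d$ is a sum of elements $v_i\in\mathcal G$, with $Av$ and all $Av_i$ in one closed orthant. If $v=s-c$ with $s,c$ feasible, then $A(c+v_i)$ lies coordinatewise between $Ac$ and $As$. Hence $c+v_i$ is feasible, and the bound on $R_\epsilon$ depends only on $A$ and $\epsilon$.

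### B. Curved Feasible Sets

*Constant apparent power.* Every nonempty closed subset $S$ of the unit circle has $R(\{S\})\le\sqrt2$. This includes Cantor sets, whose hulls have infinitely many edges.

To see this, write $x\in P_S$ as a convex combination $\sum\lambda_is_i$. Then $\sum\lambda_i\|s_i-x\|^2=1-\|x\|^2$, so $\mu\le1$. Now take a gap in direction $u=(0,1)$, with endpoints $a=(g,k)$ and $b=(-g,k)$. Let $c\in S$ with $c_2<k$, and let $w\in W_S(c)$ with $|w_1|\le g$. The inequality that $a$ imposes on $w$ can be written in two ways:

$$\langle w-a,a-c\rangle\le0,\qquad\langle w+c,a-c\rangle\le0.$$

The same holds for $b$. If $|c_1|\ge g$, the first form gives $w_2\le k$. Otherwise $u$ is a positive combination of $a-c$ and $b-c$, and the second form gives $w_2\le-c_2$. Hence $H(u)\le1$, and (1) gives the claim. Equality holds for $S=\{(\pm1,0),(0,-1)\}$.

*Switching between two modes.* Let $\mathbb S$ consist of the unit disc and a set $\{0,p\}$ with $p\ne0$. Each set alone has bounded error. For $u\perp p$, however, every $w=hu+g(u)u^\perp$ is normal to the disc at a point other than $u$. So $H(u)=\infty$ and $R(\mathbb S)=\infty$.

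### C. The Numerical Example of [1]

Let $S_1=\{-1,0,1\}^2\setminus\{0\}$, $S_2=S_1\setminus\{(0,-1)\}$ and $S_3=S_2\setminus\{(-1,-1)\}$. Gaps occur in five directions.

- For $u=(0,-1)$ we have $g=1$ and $H=9/2$.
- For $u=-(1,2)/\sqrt5$ we have $g=\sqrt5/2$ and $H=2\sqrt5$.
- For the other three directions, $g=1/2$ and $H\le3/2$.

Since $\mu\le2\sqrt2$, formula (1) gives $R=\sqrt{85}/2$. This is the norm of the vertices $(\pm1,-9/2)$ and $(-3,-7/2)$ of the invariant polygon that [1] obtained after 177 iterations.

## VI. Discussion

The failure in Example 1 is not caused by the hulls becoming thin. In $\mathbb R^3$, take the vertices of the cube $[-1,1]^3$ together with $c=(1-\tau,0,1)$, for $0<\tau<1$. The hull is fixed and no cell is bounded. Yet $(1/(2\tau),0,0)\in W_S(c)\cap T_S(c)$, so $R\ge1/(2\tau)$ by Proposition 1.

Corollary 1 does not extend to $\mathbb R^3$. It fails even up to a constant factor, and even if pairs are replaced by subcollections of any fixed size.

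**Proposition 2.** *For every integer $m\ge1$ there is a finite collection $\mathbb S$ in $\mathbb R^3$ such that $R(\mathbb S)\ge\sqrt m/11$, while $R(\mathbb S')\le16|\mathbb S'|+20$ for every nonempty subcollection $\mathbb S'$.*

We do not characterize boundedness when (A) fails and $\epsilon=\sigma=0$, except in the plane with perfect prediction. Theorems 2 and 3 show that, when (A) fails, disturbances of any positive size make the worst-case error infinite.

## VII. Proofs

### A. Preliminaries

A *cap* of $rB$ is a set $\{p\in rB:\langle p,u\rangle\ge h\}$, where $\|u\|=1$ and $0<h\le r$. It may be a single point. Call the cap *adapted* if $u\in N_S(c)$ whenever the cap meets $W_S(c)+\epsilon B$, for all $S\in\mathbb S$ and $c\in S$.

**Lemma 1.** *If every point of norm $r$ lies in an adapted cap of $rB$, then $rB$ contains a convex $\epsilon$-invariant set that contains the origin.*

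*Proof.* Let $K$ consist of the points $p\in rB$ with $\langle p,u\rangle\le h$ for every adapted cap $(u,h)$. It is closed and convex, and contains $0$. Let $e\in K$ and $x\in P_S$, and let $c\in S$ be closest to $e+x+\xi$. Then $e'=e+x-c$ lies in the convex set $W=W_S(c)+\epsilon B$, which contains $0$.

Suppose $e'\notin K$. We claim that some adapted cap $(u,h)$ meets $W$ and satisfies $\langle e',u\rangle>h$. If $\|e'\|\le r$, take a cap whose inequality $e'$ violates; it contains $e'$. If $\|e'\|>r$, take a cap containing $re'/\|e'\|\in W$.

It follows that $u\in N_S(c)$. So $\langle e,u\rangle=\langle e',u\rangle+\langle c-x,u\rangle>h$, which contradicts $e\in K$. ∎

**Lemma 2.** *Let $\mathcal E$ be a finite set of unit vectors and let $\beta\ge0$. Suppose that every $T_S(c)$ is generated by vectors $t\in\mathcal E$ that satisfy $\langle w,t\rangle\le\beta$ for all $w\in W_S(c)+\epsilon B$. Then the minimal convex $\epsilon$-invariant set has radius at most $\kappa\beta$.*

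*Proof.* Let $\|q\|=r>\kappa\beta$. By Lemma 1 it suffices to find an adapted cap containing $q$.

Start with $L_0=\{0\}$. Given a subspace $L_j$, let $u_j$ be the projection of $q$ onto $L_j^\perp$, and let $r_j=\|q-u_j\|$. If some $t\in\mathcal E$ satisfies

$$0<\langle u_j,t\rangle\le\beta+r_j,\tag{2}$$

put $L_{j+1}=L_j+\mathbb Rt$. Otherwise stop. A vector satisfying (2) is not in $L_j$, so the process stops at some $j\le d$.

We have $r_0=0$ and $r_1\le\beta$. With $\gamma=\sqrt{1+\delta^{-2}}\ge\sqrt2$,

$$r_{j+1}^2=r_j^2+\frac{\langle u_j,t\rangle^2}{\operatorname{dist}(t,L_j)^2}\le\gamma^2(r_j+\beta)^2.$$

Since $3\gamma>4$, induction gives $r_j\le(5\gamma^{j-1}-4)\beta$ for $j\ge1$. At the last step, therefore, $r_j\le\kappa\beta<r$ and $u_j\ne0$.

The cap $\{p\in rB:\langle p,u_j\rangle\ge\|u_j\|^2\}$ contains $q$. Each of its points satisfies $\|p-u_j\|^2\le r^2-\|u_j\|^2=r_j^2$. If the cap meets $W_S(c)+\epsilon B$, then every generator $t$ of $T_S(c)$ has $\langle u_j,t\rangle\le\beta+r_j$. As (2) fails, $\langle u_j,t\rangle\le0$. Hence $u_j\in N_S(c)$, and the cap is adapted. ∎

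*Proof of Proposition 1.* Let $L=\operatorname{span}(S-S)$. The set $Q\cap(e+L)$ is closed and weakly invariant. Let $e^*$ be one of its points of least norm.

Suppose $\langle e^*,s'-s\rangle>0$ for some $s,s'\in S$. Request $x=s'+\lambda(s-s')$ with small $\lambda>0$. The new error has norm at most $\|e^*+x-s'\|<\|e^*\|$, which is impossible. Thus $e^*\perp L$, and $e^\circ=e^*\in Q$.

Let $w\in W_S(c)\cap T_S(c)$. For large $m$, the request $c+w/m$ lies in $P_S$. Adding $e^\circ$ to a point does not change its closest points in $S$. By (U) and induction, $e^\circ+kw/m\in Q$ for $0\le k<m$. Letting $m\to\infty$ gives $e^\circ+w\in Q$.

If $V_S(c)$ is bounded, then $N_S(c)=\{0\}$. Hence $T_S(c)=L=\mathbb R^d$ and $e^\circ=0$. ∎

**Lemma 3.** *If $Q$ is nonempty, compact and weakly invariant for $\{S\}$, then $Q^u$ is weakly invariant for $\{S^u\}$.*

*Proof.* Let $e\in Q^u$ and $x\in P_{S^u}=P_S^u$. Choose a closest $y\in S$ with $e+x-y\in Q$. We have $\langle x-y,u\rangle\ge0$, and $e\in Q^u$ forces equality. So $y\in S^u$, it is closest in $S^u$, and $e+x-y\in Q^u$. ∎

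**Lemma 4.** *Let $Q$ be compact and weakly $\epsilon$-invariant for a set $S\in\mathbb S$. Let $\omega$ be a real number with $0<\omega\le\epsilon+\sigma/2$. If $S^u=\{c\}$ and $e\in Q^u$, then $N_S(c)$ contains the open ball of radius $\omega$ about $e$.*

*Proof.* Let $\|v-e\|<\omega$, and choose an extreme point $c'$ of $P_S$ with $v\in N_S(c')$. Request $x=c'+\lambda(c-c')$, with $\lambda>0$ so small that $\|e+x-c'-v\|<\omega$. We can then choose $\|\xi\|\le\epsilon$ so that $\zeta=e+x+\xi-c'-v$ is zero or has norm less than $\sigma/2$. For $s\in S\setminus\{c'\}$,

$$\langle v+\zeta,s-c'\rangle\le\|\zeta\|\,\|s-c'\|<\tfrac12\|s-c'\|^2.$$

So $c'$ is the only closest point to $e+x+\xi$, and $e+\lambda(c-c')\in Q$. Since $e\in Q^u$, we get $\langle c-c',u\rangle\le0$. Hence $c'=c$. ∎

**Lemma 5.** *Suppose that every sum $M=P_{S_1}+\dots+P_{S_k}$, with $S_i\in\mathbb S$, has at most $\nu$ exposed points, where $\nu$ does not depend on the sum. Then (A) holds.*

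*Proof.* By Straszewicz's theorem [12], a compact convex set is the closed convex hull of its exposed points. So each $M$, and in particular each $P_S$, is a polytope with at most $\nu$ vertices.

Let $t$ be parallel to an edge of $P_{S_i}$. For a generic $u\perp t$ exposing that edge, each $P_{S_j}^u$ is a point or a segment parallel to $t$. Then $M^u$ is an edge parallel to $t$. Thus every finite subcollection has at most $\nu^2$ edge directions, and so does $\mathbb S$. ∎

### B. Proofs for Perfect Prediction

**1) The plane.** Here $\epsilon=0$. Let $\rho$ denote the right side of (1).

*Proof of Theorem 1, upper bound.* Let $\|q\|=r>\rho$. We find an adapted cap containing $q$. If $q\in N_S(c)$ whenever $q\in W_S(c)$, then the one-point cap $\{q\}$ is adapted.

Otherwise $q\in W_S(c)\setminus N_S(c)$ for some $S$ and $c$. Put $z=c+q$. Then $\operatorname{dist}(z,S)=r>\mu$, so $z\notin P_S$. Let $p$ be the projection of $z$ onto $P_S$, and write $z-p=hu$ with $h>0$ and $\|u\|=1$. Since $q\notin N_S(c)$, we have $p\ne c$, and so $h<r$.

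The point $p$ lies in $P_S^u$. Every point of $S^u$ is at distance at least $r$ from $z$, hence at distance at least $\sqrt{r^2-h^2}$ from $p$. So $p$ lies in a gap, and

$$0<\sqrt{r^2-h^2}\le g(u).$$

Also $\langle q,u\rangle=h+\langle p-c,u\rangle\ge h$, so $q$ lies in the cap $(u,h)$. Every point $w$ of this cap satisfies

$$|\langle w,u^\perp\rangle|\le\sqrt{r^2-h^2}\le g(u),\qquad\langle w,u\rangle\ge h\ge\sqrt{r^2-g(u)^2}>H(u).$$

By the definition of $H(u)$, the cap is adapted. Lemma 1 now shows that the minimal convex invariant set has radius at most $\rho$.

*Lower bound.* A single step from $e_0=0$ gives $R\ge\mu$. Assume $R<\infty$, so that $Q=Q_0$ is compact. Fix $u$ with $g=g(u)>0$, and let $h=\max_{e\in Q}\langle e,u\rangle\ge0$.

Let $(a,b)$ be a gap of some $S$ in direction $u$. Then $(b-a)/2\in W_{S^u}(a)\cap T_{S^u}(a)$, and the same holds with $a$ and $b$ exchanged. Apply Lemma 3, and then Proposition 1 to $Q^u$ and $S^u$, for which $e^\circ=hu$. Taking all gaps and using that $Q$ is compact, we find that $g<\infty$ and

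$$hu+\lambda u^\perp\in Q\qquad\text{whenever }|\lambda|\le g.\tag{3}$$

Hence $R^2\ge h^2+g^2$, and it remains to prove $H(u)\le h$.

Suppose instead that $c\in S\setminus S^u$, $w\in W_S(c)$, $|\langle w,u^\perp\rangle|\le g$ and $\langle w,u\rangle>h$. Choose $s\in S^u$ and put $t=s-c$, so that $\langle t,u\rangle>0$. For $0<\theta<1$ define

$$\lambda=\frac{h+\theta\langle t,u\rangle}{\langle w,u\rangle},\qquad e=\lambda w-\theta t.$$

Then $\langle e,u\rangle=h$. As $\theta\to0$, $\lambda$ tends to a limit below $1$. So for small $\theta$ we have $0<\lambda<1$ and $|\langle e,u^\perp\rangle|\le\lambda g+\theta\|t\|<g$. By (3), $e\in Q$.

Request $x=c+\theta t\in P_S$. Then $e+x=c+\lambda w$, and (U) gives $\lambda w\in Q$. But $\langle\lambda w,u\rangle>h$, a contradiction. Thus $R\ge\rho$, and Observation 1 completes the proof. ∎

*Proof of Corollary 1.* Clearly $R(\{S,S'\})\le R(\mathbb S)$. By (1), the supremum over single sets is at least $\mu$ and at least every $g(u)$.

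Now let $0<g(u)<\infty$ and $0<\lambda<1$. Take $S'$, $c$ and $w$ as in the definition of $H(u)$, with $\langle w,u\rangle\ge0$. Take $S$ with a gap in direction $u$ of half-length at least $\lambda g(u)$. Then $\lambda w$ is admissible in the definition of $H(u)$ for $\{S,S'\}$. Hence

$$R(\{S,S'\})\ge\lambda\sqrt{g(u)^2+\langle w,u\rangle^2}.$$

Take suprema and let $\lambda\to1$. ∎

**2) Arbitrary dimension.**

*Proof of Theorem 2(i).* For the upper bound, assume $\eta<\infty$. Let $F$ be the smallest face of $P_S$ containing $c$, and let $v$ be a vertex of $F$. Then $T_S(c)=T_S(v)+\operatorname{span}(F-F)$, so $T_S(c)$ is generated by elements of $\mathcal E$. For a unit vector $t\in T_S(c)$, any $w\in W_S(c)$ and any $n\in N_S(c)$,

$$\langle w,t\rangle\le\langle w-n,t\rangle\le\|w-n\|.$$

Hence Lemma 2 applies with $\beta=\eta+\epsilon$.

For the lower bound, assume $R_\epsilon<\infty$ and let $Q=Q_\epsilon$. Fix $w\in W_S(c)$. The cone $T_S(c)$ is closed, and its polar is $N_S(c)$. Moreau's decomposition therefore gives

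$$w=t+u,\qquad t\in T_S(c),\quad u\in N_S(c),\quad t\perp u,\quad\|t\|=\operatorname{dist}(w,N_S(c)).$$

Thus $c\in S^u$. Write $t$ as a positive combination of vectors $s-c$. Since $t\perp u$, only points $s\in S^u$ occur, so $t\in T_{S^u}(c)$. For $s\in S^u$ we have $\langle t,s-c\rangle=\langle w,s-c\rangle$, so $t\in W_{S^u}(c)$.

By Lemma 3 and Proposition 1, $Q^u$ contains a point $e^\circ+t$ with $e^\circ\perp t$. Hence $R_\epsilon\ge\|t\|$. ∎

*Proof of Theorem 2(ii).* By (i), it suffices to derive (A) from $R_\epsilon<\infty$. Let $Q=Q_\epsilon$, and fix $\omega$ as in Lemma 4.

Let $a$ be a point of $M=P_{S_1}+\dots+P_{S_k}$ exposed by $u$. Then $a=c_1+\dots+c_k$, where $S_i^u=\{c_i\}$. Choose $e\in Q^u$. By Lemma 4, the open ball of radius $\omega$ about $e$ lies in every $N_{S_i}(c_i)$, and hence in the normal cone of $M$ at $a$.

Normal cones at distinct points have disjoint interiors. The balls belonging to distinct exposed points are therefore disjoint subsets of $(R_\epsilon+\omega)B$. Comparing volumes, $M$ has at most $(1+R_\epsilon/\omega)^d$ exposed points. Apply Lemma 5. ∎

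*Proof of Corollary 2.* If $t=(s-c)/\|s-c\|$ and $\|s-c\|\le\ell$, then $\langle w,t\rangle\le\ell/2$ on $W_S(c)$. Apply Lemma 2 with $\beta=\ell/2+\epsilon$. ∎

### C. Proofs for Persistent Prediction

*Proof of Theorem 3(i).* Assume (A), (B) and (C), and put $z_n=e_n+x_n-x_0$. Then

$$z_0=0,\qquad z_{n+1}=z_n+x_{n+1}-y_n,\qquad x_{n+1}\in P_{S_n}.$$

Moreover, $y_n$ is closest to $z_n+x_{n+1}+(\xi_n+x_0-x_{n+1})$. So $(z_n)$ is a perfect-prediction trajectory with disturbances of size at most $\epsilon+\Delta$. Theorem 2(i) and $\|e_n\|\le\|z_n\|+\Delta$ give the upper bound.

Conversely, assume $R'_\epsilon<\infty$. Constant sequences $S_n=S$ show that $R_\epsilon(\{S\})\le R'_\epsilon$. Under (A), Theorem 2(i) then gives $\eta\le R'_\epsilon$.

Next take $S_0=S$, $S_1=S'$, $x_0=x_1=s\in S$ and no disturbances. Then $\|e_2\|=\operatorname{dist}(s,S')$. So every feasible point is within $R'_\epsilon$ of one fixed compact set $S'$, which proves (C). This step does not use (A). ∎

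*Proof of Theorem 3(ii).* It remains to derive (A) from $R'_\epsilon<\infty$. We already know that (C) holds.

Let $Q(S)$ be the closure of the set of errors $e_{n+1}$ that occur with $S_n=S$. As in Observation 1, we have the following property. For $e\in Q(S)$, $x\in P_S$, $\|\xi\|\le\epsilon$ and $S'\in\mathbb S$, some $y\in S'$ closest to $e+x+\xi$ satisfies $e+x-y\in Q(S')$. In particular, $Q(S)$ is weakly $\epsilon$-invariant for $\{S\}$.

Given $S_1,\dots,S_k\in\mathbb S$, let

$$D=\bigcup_{i=1}^k\big(Q(S_i)+P_{S_i}\big).$$

This compact set lies in a ball of radius $R'_\epsilon+\Delta$. Let $u$ expose the point $c_1+\dots+c_k$ of $M=\sum_iP_{S_i}$, and choose $z\in D^u$.

For each $i$, the property above gives $y\in S_i$ with $z-y\in Q(S_i)$. Then $z-y+c_i\in D$, and $z\in D^u$ forces $y=c_i$. Since $Q(S_i)+c_i\subseteq D$, it follows that $z-c_i\in Q(S_i)^u$. By Lemma 4, the open ball of radius $\omega$ about $z$ lies in $c_i+N_{S_i}(c_i)$.

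Every point of this ball thus projects onto $P_{S_i}$ at $c_i$, for each $i$. Distinct exposed points of $M$ differ in some $c_i$, so their balls are disjoint. Their number is at most $(1+(R'_\epsilon+\Delta)/\omega)^d$, and Lemma 5 applies. ∎

### D. Proof of Proposition 2

Let $\theta_j=j\pi/(2m)$ and $t_j=(0,\cos\theta_j,-\sin\theta_j)$ for $0\le j<2m$. Let $t_*=(1,0,1)/\sqrt2$ and $b=(1,0,0)$. The collection $\mathbb S$ consists of the full segments $[0,t_j]$ and $[0,t_*]$, together with

$$Z=\{0,\ (0,\pm\tau,0),\ (\tau^2,\pm\tau,0)\}.$$

Its edge directions $\mathcal E=\{\pm t_j,\pm t_*,\pm b\}$ do not depend on $\tau$. Choose $0<\tau\le1/(4\kappa)$.

*The whole collection.* We may assume that $Q=Q_0$ is compact. By Proposition 1, $Q$ is stable under orthogonal projection onto each $t_j^\perp$ and onto $t_*^\perp$. Since $b/2\in W_Z(0)\cap T_Z(0)$, it is also stable under $p\mapsto(\tfrac12,0,p_3)$.

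Let $\rho$ be the maximum of $\|(p_2,p_3)\|$ on $Q$, and put $\chi=\cos(\pi/(2m))$. Starting from a maximizer, perform the following operations.

1. At most $2m$ projections onto neighbouring planes $t_j^\perp$ give a point with $|p_3|\ge\chi^{2m}\rho$.
2. Pass to $(\tfrac12,0,p_3)$.
3. Project onto $t_1^\perp,\dots,t_m^\perp$ in turn. This gives $(\tfrac12,a,0)$ with $|a|\ge\chi^{3m}\rho$.
4. Project onto $t_*^\perp$. This gives $(\tfrac14,a,-\tfrac14)$.

Hence $\rho^2\ge\chi^{6m}\rho^2+1/16$. Since $1-\chi^{6m}\le3\pi^2/(4m)$, we obtain $\rho^2\ge m/(12\pi^2)>m/121$.

*A subcollection $\mathbb S'$ with $k$ members.* Let $\mathcal E'$ consist of $\pm b$, $\pm t_0$, $\pm t_*$ and the directions of the segments in $\mathbb S'$. Put $\alpha=\pi/(8k+8)$. By the pigeonhole principle there are $\theta^-\in[-\pi/4,0]$ and $\theta^+\in[0,\pi/4]$ whose distance modulo $\pi$ from every $\theta_j$ with $t_j\in\mathcal E'$ is at least $\alpha$.

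Let $\Gamma$ be the cone generated by $(0,\sin\theta^\pm,\cos\theta^\pm)$, and let $\Pi_{\pm\Gamma}$ denote projection onto $\pm\Gamma$. Put $r'=4/\sin\alpha$ and $r=\sqrt{r'^2+9}$. Define the compact convex set

$$K_0=\{p\in rB:\ \|\Pi_\Gamma p\|\le r',\ \|\Pi_{-\Gamma}p\|\le r'\}.$$

The convex function $\frac12\|\Pi_\Gamma p\|^2$ has gradient $\Pi_\Gamma p$. So if $p\in K_0^u$, then $u$ is a nonnegative combination of $p$ (allowed only if $\|p\|=r$) and of those vectors $v=\Pi_{\pm\Gamma}p$ that have norm $r'$. Such a $v$ satisfies $\|p-v\|\le3$ and $v_1=0$. We claim two properties.

(a) If $t\in\mathcal E'$ and $\langle u,t\rangle>0$, then $\langle p,t\rangle>0$.

(b) If $u_1>0$, then $p_1>0$ and $p_1^2+p_2^2\ge9$.

For (a), it suffices to show that $\langle v,t\rangle>0$ implies $\langle p,t\rangle>0$. For $t=\pm b$ there is nothing to prove. For $t=\pm t_*$ we have $|\langle v,t\rangle|\ge r'/2>3$. For $t=\pm t_j$, either $v=(0,p_2,p_3)$ and the two inner products agree, or $v$ lies on a boundary ray and $|\langle v,t\rangle|\ge r'\sin\alpha>3$.

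For (b), the vector $p$ must occur in the combination, so $p_1>0$ and $\|p\|=r$. Then $p$ is at distance at least $3$ from $\Gamma\cup-\Gamma$, which contains the third axis.

Next apply Theorem 2(i) to the segments $[0,t]$, $t\in\mathcal E$, with $\epsilon=2\tau$. For these sets $\eta=0$. We get a convex $2\tau$-invariant set $K_1$ with $0\in K_1\subseteq\frac12B$. By Lemma 4, if $p'\in K_1^u$, $t\in\mathcal E$ and $\langle u,t\rangle>0$, then $\langle p',t\rangle\ge2\tau$.

We show that $K=K_0+K_1$ is invariant for $\mathbb S'$. Suppose that a step with output $c\in S$ takes $e\in K$ to $e'\in W_S(c)\setminus K$. Projecting onto $K$, write

$$e'=p+p'+u,\qquad u\ne0,\quad p\in K_0^u,\quad p'\in K_1^u.$$

By (a) and the property of $K_1$,

$$t\in\mathcal E'\ \text{ and }\ \langle e',t\rangle\le2\tau\quad\Longrightarrow\quad\langle u,t\rangle\le0.\tag{4}$$

If $S$ is a segment, or $c$ is a corner of $Z$, then $T_S(c)$ is generated by vectors $t\in\mathcal E'$ with $\langle e',t\rangle\le\tau$. So $u\in N_S(c)$.

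If $S=Z$ and $c=0$, then $|e'_2|\le\tau/2$ and $e'_1\le1$. By (4), $u_2=0$, and hence $|p_2|\le1$. If $u_1$ were positive, (b) would give $e'_1\ge\sqrt8-\frac12>1$. So again $u\in N_S(c)$.

In all cases $\langle e,u\rangle\ge\langle e',u\rangle>\max_{K}\langle\cdot,u\rangle$, a contradiction. Thus $K$ is invariant, and

$$R(\mathbb S')\le r+\tfrac12\le r'+4\le16k+20.\qquad∎$$
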